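\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks

\begin{document}

\title{A Static-Gain Proof of Stability and $\Hinf$ Performance for
Resilient Input and State Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the synthesis theorem of
Khajenejad, Jin, Dinh and Yong for interval observers of nonlinear
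discrete-time systems under sensor and actuator attacks. Under their Jacobian,
rank and invertibility assumptions, the interval widths are dominated by a
convolution with a non-negative kernel, and their matrix inequality, evaluated
at an equilibrium, bounds the sum of that kernel. This gives input-to-state
stability and the $\Hinf$ bound together, for every feasible point of all three
of their programs. The published statement needs three qualifications, which we
justify by counterexamples. The outer-approximation error counts as a
disturbance. The gain bound needs an absolute value in the third program.
Optimality holds for the certified bound, and for the gain of the comparison
system against admissible designs with a non-negative input matrix, but not in
general for the actual error gain.
\end{abstract}

\section{Introduction}
An interval observer brackets the state of an uncertain plant between two
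computed trajectories. A resilient one must keep doing so while an adversary
injects arbitrary signals into some of the sensors and actuators. Khajenejad,
Jin, Dinh and Yong \cite{KJDY} constructed such an observer for nonlinear
discrete-time plants. Their main result, \cite[Theorem 2]{KJDY}, takes the
observer gain from any of three semi-definite programs and asserts
input-to-state stability (ISS) and $\Hinf$ optimality.

\emph{Literature review.}
The proof in \cite{KJDY} follows the attack-free argument of \cite{KY}. It
eliminates the width of an auxiliary state and bounds the resulting recursion by
a linear comparison system, whose input matrix can have negative entries. It
then invokes an $\Hinf$ synthesis theorem \cite{DY} to obtain an asymptotic
gain, a noiseless observer theorem \cite{KSY} to obtain stability at zero input,
and a characterization of ISS \cite{SW} to combine the two. Later designs use
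positive comparison systems with mixed-integer programs \cite{KPY}, or diagonal
Lyapunov matrices with a cited ISS criterion \cite{KJ}. They concern other
observers and programs, and we know of no second proof of
\cite[Theorem 2]{KJDY}.

The principle used here comes from positive systems, whose induced norms are
determined by the static gain; see Rantzer \cite[Theorem 3]{Rantzer}, and Briat
and Khammash \cite{BK} for the use of positivity in optimal interval
observation. Tanaka and Langbort \cite{TL} showed that such systems admit
diagonal storage functions. Lemma \ref{lem:diag} is a version of their result,
built on the scaling in \cite[Proposition 2]{Rantzer}. Reading a linear matrix
inequality (LMI) as a dissipation inequality is classical \cite{Willems}. We
prove what we need of these facts.

\emph{Contributions.}
The observer and the programs are those of \cite{KJDY}, and our contribution is
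the analysis. We keep the auxiliary width as the state, so that all coefficients
stay non-negative. The resulting positive system generally differs from the
comparison system of \cite{KJDY}, but has the same static gain. Two
substitutions in the LMI, zero input and an equilibrium, then give ISS and the
$\Hinf$ bound, and none of the three external theorems is needed. The argument
covers every feasible point, and shows that the objective value also bounds the
ISS gain at every time step.

The statement in \cite{KJDY} must be qualified in three ways.
\begin{enumerate}
\item The disturbance includes the outer-approximation error, as it does in the
proof in \cite{KJDY}, though not in its definition of ISS. This error vanishes
for linear observations.
\item The gain bound for the third program requires $|V_2|$ in place of $V_2$.
Stability holds with either.
\item A minimizer is optimal for the certified bound. It is also optimal for the
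gain of the comparison system against every stabilizing gain that obeys the sign
constraints and gives a non-negative input matrix; the last condition is
automatic in the third program. It need not minimize the actual error gain.
\end{enumerate}
Section \ref{sec:examples} gives counterexamples to the unqualified claims.

\section{Preliminaries}
\emph{Notation.}
The relation $\le$ and the absolute value act entrywise, while $\succeq$ is the
semi-definite order. We write $M^\oplus\triangleq\max(M,0)$ and
$M^\ominus\triangleq M^\oplus-M$. The Euclidean norm and its induced norm are
$\|\cdot\|$, and $\|s\|_P^2\triangleq s^\top Ps$. For a sequence,
$\|s\|_{[0,\tau]}^2\triangleq\sum_{k=0}^{\tau}\|s_k\|^2$. A matrix is Metzler if
its off-diagonal entries are non-negative, and Schur if its spectral radius is
less than one.

Bold letters denote boxes $\bz=[\underline z,\overline z]$, of width
$e^z\triangleq\overline z-\underline z$. Widths add when boxes are added or
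subtracted. The box
\[
M\bz\triangleq[M^\oplus\underline z-M^\ominus\overline z,\;
M^\oplus\overline z-M^\ominus\underline z]
\]
contains $Mz$ for all $z\in\bz$ and has width $|M|e^z$.

We use two known facts, from \cite{KSY} and \cite{Plemmons} respectively.

\begin{prop}[Jacobian Sign-Stable (JSS) Decomposition]\label{prop:jss}
Let the Jacobian of $\varphi$ lie between $\underline J$ and $\overline J$ on
$\bz$. Write $\varphi(z)=Mz+\mu(z)$ with
$M_{ij}\in\{\underline J_{ij},\overline J_{ij}\}$, and let $\mu(\bz)$ be the
smallest box containing the image of $\bz$ under $\mu$. Its width is at most
$\overline F_\mu e^z$ for any $\overline F_\mu\ge\overline J-\underline J$.
\end{prop}
\begin{proof}
Each $\partial_j\mu_i$ has constant sign and modulus at most
$\overline J_{ij}-\underline J_{ij}$. So $\mu_i$ attains its extremes at two
opposite vertices, between which we apply the mean value theorem.
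\end{proof}
The endpoints of $\mu(\bz)$ are the values of the tight decomposition function
in \cite{KJDY}. The choice
$\overline F_\mu=2(\overline J-M)^\oplus-\underline J+M$ made there is at least
$\overline J-\underline J$.

\begin{prop}[Inverse Positivity]\label{prop:inv}
If $P\succ0$, $-P$ is Metzler and $Py\ge0$, then $y\ge0$.
\end{prop}
\begin{proof}
Since $y^\oplus$ and $y^\ominus$ have disjoint supports,
$(y^\ominus)^\top Py^\oplus\le0$. Hence
$0\le(y^\ominus)^\top Py\le-\|y^\ominus\|_P^2$, so $y^\ominus=0$.
\end{proof}

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}}
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=f(x_k)+Ww_k+Gd_k,\\
y_k&=h(x_k)+Vv_k+Hd_k,
\end{aligned}
\end{equation}
with state $x_k\in\mathcal X\subseteq\mathbb R^n$. The initial state and the
noises $w_k,v_k$ lie in known boxes. No model or bound is available for the
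attack $d_k$.

\noindent\textbf{\emph{System Transformation.}}
Take a singular value decomposition $H=U_1\Xi E_1^\top$, with $\Xi$ invertible
and $[U_1\ U_2]$, $[E_1\ E_2]$ orthogonal. Put $S=\Xi^{-1}$ and, for $i=1,2$,
$z_{i,k}=U_i^\top y_k$, $h_i=U_i^\top h$, $V_i=U_i^\top V$, $G_i=GE_i$ and
$d_{i,k}=E_i^\top d_k$. Then \eqref{eq:plant} becomes
\begin{subequations}
\begin{align}
x_{k+1}&=f(x_k)+Ww_k+G_1d_{1,k}+G_2d_{2,k},\label{eq:x}\\
d_{1,k}&=S(z_{1,k}-h_1(x_k)-V_1v_k),\label{eq:d1}\\
z_{2,k}&=h_2(x_k)+V_2v_k.\label{eq:z2}
\end{align}
\end{subequations}
The hypotheses are those of \cite{KJDY}.

\begin{assumption}\label{ass:jac}
Bounds on the Jacobians of $f$ and $h$ are known.\footnote{As is implicit in
\cite{KJDY}, the bounds must hold on the boxes where nonlinear maps are
evaluated. If they are known only on a box $\mathcal X$, intersect with
$\mathcal X$ before evaluating. This keeps the true state and increases no
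width, so the proofs are unchanged.}
\end{assumption}

\begin{assumption}\label{ass:rank}
In the JSS decomposition $h_2(x)=C_2x+\psi_2(x)$, the matrix $C_2G_2$ has full
column rank. We set $M_2\triangleq(C_2G_2)^\dagger$ and $N\triangleq G_2M_2$.
\end{assumption}

\begin{assumption}\label{ass:aff}
On $\mathcal X$ we have $x+N\psi_2(x)=A_gx+\epsilon(x)$, where $A_g$ is
invertible and $\epsilon(x)$ lies in a known box. We set
$\Lambda\triangleq A_g^{-1}$. If $\psi_2=0$, we take $A_g=I$ and $\epsilon=0$.
\end{assumption}

In \cite{KJDY} this approximation is computed by a linear program on a bounded
$\mathcal X$; its origin plays no role here. We collect the disturbances in
$u_k\triangleq(v_k,w_k,\epsilon(x_k))$, which lies in a known box $\bu_k$ of
width $\delta_k=(\delta^v_k,\delta^w_k,\delta^\epsilon_k)$. The box is constant
in \cite{KJDY}. We let it vary, so that square-summable widths are covered too.

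\begin{defn}[Framer and Observer]\label{def:iss}
A resilient interval framer computes boxes $\bx_k\ni x_k$ and $\bd_k\ni d_k$
from the measurements. It is ISS, and is called a resilient interval observer,
if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that
$\|e^x_k\|\le\beta(\|e^x_0\|,k)+\alpha(\|\delta\|)$ for all $k$ whenever
$\delta_k\equiv\delta$.
\end{defn}

\begin{defn}[$\Hinf$ Gain]\label{def:gain}
The gain $\|\cG\|_{\Hinf}$ of a system $\cG:\omega\mapsto s$ is the least $c$
such that $\|s\|_{[0,\tau]}\le c\|\omega\|_{[0,\tau]}$ for all $\tau$ and all
runs that start at rest. For the error system $\tilde\cG:\delta\mapsto e^x$, at
rest means that the internal state of the framer has zero width.
\end{defn}

\begin{problem}
Under Assumptions \ref{ass:jac}--\ref{ass:aff}, show that the programs of
\cite{KJDY} yield resilient interval observers, bound their $\Hinf$ gains, and
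establish the sense in which they are optimal.
\end{problem}

\section{Resilient Interval Observer Analysis}
\subsection{Interval Framer}
Let $\Pi\triangleq\Lambda(I-NC_2)$ and $\Phi\triangleq E_2M_2C_2$. By Assumption
\ref{ass:rank}, $\Pi G_2=0$ and $\Phi G_2=E_2$. Take a JSS decomposition
\[
\Pi(f(x)-G_1Sh_1(x))=Ax+\rho(x).
\]
For an observer gain $L$, put $A_L\triangleq A-LC_2$ and, in blocks that match
$u_k$,
\begin{align*}
R&\triangleq[\Lambda NV_2\ \ 0\ \ \Lambda],&
Y&\triangleq[\Pi G_1SV_1\ \ {-\Pi W}\ \ 0],\\
Z&\triangleq[V_2\ \ 0\ \ 0],&
Q&\triangleq A_LR+Y+LZ.
\end{align*}
In box notation, the framer of \cite[(16)--(18)]{KJDY} reads\footnote{We correct
two misprints. The term $\hat W^\ominus\underline w$ in (16) should be
$\hat W^\oplus\underline w$, where $\hat W=\Pi W$, and the process noise terms
in (18) should have $\Phi W$ in place of $\Phi$.}
\begin{subequations}\label{eq:framer}
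\begin{align}
\bx_k&=\bg_k+\Lambda Nz_{2,k}-R\bu_k,\label{eq:fx}\\
\bg_{k+1}&=A_L\bg_k+\rho(\bx_k)-L\psi_2(\bx_k)-Q\bu_k+\hat z_k,\label{eq:fg}\\
\bd_k&=\Phi\bx_{k+1}+\kappa(\bx_k)+A_zz_{1,k}-Q_d\bu_k,\label{eq:fd}
\end{align}
\end{subequations}
where
\begin{gather*}
\hat z_k\triangleq\Pi G_1Sz_{1,k}+(L+A_L\Lambda N)z_{2,k},\\
A_z\triangleq(E_1-\Phi G_1)S,\qquad Q_d\triangleq[A_zV_1\ \ \Phi W\ \ 0].
\end{gather*}
Here $\kappa(\bx_k)$ is any box that contains the image of $\bx_k$ under
$\kappa\triangleq-A_zh_1-\Phi f$, such as one given by a decomposition function.
The internal state starts from any box $\bg_0\ni\Pi x_0$, for instance $\Pi$
times the known box for $x_0$.

\begin{thm}[Correctness]\label{thm:framer}
Under Assumptions \ref{ass:jac}--\ref{ass:aff}, system \eqref{eq:framer} is a
resilient interval framer for every $L$.
\end{thm}
\begin{proof}
It suffices to check that the true signals, with $\gamma_k\triangleq\Pi x_k$,
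satisfy \eqref{eq:framer} with points in place of boxes. The inclusions then
follow by induction on $k$.

Assumption \ref{ass:aff} and \eqref{eq:z2} give
\[
A_gx_k+\epsilon(x_k)=(I-NC_2)x_k+N(z_{2,k}-V_2v_k),
\]
and multiplying by $\Lambda$ yields \eqref{eq:fx}. Next, multiply \eqref{eq:x}
by $\Pi$, insert \eqref{eq:d1} and add $L(z_{2,k}-h_2(x_k)-V_2v_k)=0$:
\begin{align*}
\gamma_{k+1}={}&A_Lx_k+\rho(x_k)-L\psi_2(x_k)-(Y+LZ)u_k\\
&+\Pi G_1Sz_{1,k}+Lz_{2,k}.
\end{align*}
Substituting \eqref{eq:fx} in $A_Lx_k$ yields \eqref{eq:fg}. Finally,
multiplying \eqref{eq:x} by $\Phi$ gives
$E_2d_{2,k}=\Phi(x_{k+1}-f(x_k)-Ww_k-G_1d_{1,k})$. Adding $E_1d_{1,k}$ and
inserting \eqref{eq:d1} yields \eqref{eq:fd}.
\end{proof}

\subsection{ISS and $\Hinf$ Synthesis}
Write $Q=Q_a-LQ_b$, and name the blocks as in \cite{KJDY}:
\begin{align*}
Q_a&\triangleq AR+Y=[V_a\ \ {-\Pi W}\ \ D_a],\\
Q_b&\triangleq C_2R-Z=[V_b\ \ 0\ \ D_b].
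\end{align*}
Each of the three cases of \cite[Theorem 2]{KJDY} specifies a constraint matrix
$\Sigma_L$ and data $\tilde A,\tilde B,\tilde C,\tilde D$:
\begin{align*}
\text{(i)}\quad\Sigma_L&=[A\ \ V_a\ \ D_a]-L[C_2\ \ V_b\ \ D_b],\\
\tilde A&=A+\overline F_\rho,\quad\tilde C=C_2-\overline F_{\psi_2},\\
\tilde B&=[V_a\ \ |\Pi W|\ \ D_a]+(I-A)|R|,\\
\tilde D&=Q_b-C_2|R|;\\[3pt]
\text{(ii)}\quad\Sigma_L&=L[C_2\ \ V_b\ \ D_b],\\
\tilde A&=|A|+\overline F_\rho,\quad\tilde C=-C_2-\overline F_{\psi_2},\\
\tilde B&=|Q_a|+(I-|A|)|R|,\quad\tilde D=C_2|R|-Q_b;\\[3pt]
\text{(iii)}\quad\Sigma_L&=A_L,\quad
\tilde A=A+\overline F_\rho,\quad\tilde C=C_2-\overline F_{\psi_2},\\
\tilde B&=|Y|+|R|,\quad\tilde D=-|Z|.
\end{align*}
In Case (iii), \cite{KJDY} prints $\tilde D=-Z$; we return to this after Theorem
\ref{thm:main}. Call $L$ \emph{admissible} if $L\ge0$ and $\Sigma_L\ge0$. Its
\emph{comparison system} is
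\begin{gather*}
\cG_L:\quad s_{k+1}=\cA_Ls_k+\cB_L\omega_k,\\
\cA_L\triangleq\tilde A-L\tilde C,\qquad\cB_L\triangleq\tilde B-L\tilde D.
\end{gather*}
With $L\triangleq P^{-1}\Gamma$, the program is
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\min_{P\succ0,\ \Gamma\ge0,\ \eta>0}\ \eta\\
&\ \text{s.t.}\
\begin{bmatrix}
P&P\tilde A-\Gamma\tilde C&P\tilde B-\Gamma\tilde D&0\\
*&P&0&I\\
*&*&\eta I&0\\
*&*&*&\eta I
\end{bmatrix}\succeq0,\\
&\qquad\ -P\text{ is Metzler},\quad P\Sigma_L\ge0.
\end{aligned}
\end{equation}
The last constraint is linear in $(P,\Gamma)$ and defines the set $\mathbf C$ of
\cite{KJDY}. The quadratic form of the LMI at $(a,s,\omega,b)$ is minimized over
$a,b$ by $a=-(\cA_Ls+\cB_L\omega)$ and $b=-s/\eta$. So the LMI is equivalent
to\footnote{The LMI is strict in \cite{KJDY}, in which case no minimizer exists,
since $\eta$ can always be lowered. The non-strict version includes all of those
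feasible points. It has the same infimum, because $(tP,t\Gamma,t^2\eta)$ makes
\eqref{eq:diss} strict for $t>1$ and $(s,\omega)\ne0$.}
\begin{equation}\label{eq:diss}
\|\cA_Ls+\cB_L\omega\|_P^2-\|s\|_P^2\le\eta\|\omega\|^2-\tfrac1\eta\|s\|^2
\quad\forall s,\omega.
\end{equation}

We first bound the widths by a positive system.

\begin{lem}\label{lem:width}
If $L$ is admissible, then $\cA_L$ and
$K_L\triangleq\cB_L-(I-\cA_L)|R|$ are non-negative, and
\begin{equation}\label{eq:width}
e^\gamma_{k+1}\le\cA_Le^\gamma_k+K_L\delta_k,\qquad
e^x_k=e^\gamma_k+|R|\delta_k.
\end{equation}
\end{lem}
\begin{proof}
Let $F\triangleq\overline F_\rho+L\overline F_{\psi_2}\ge0$ and
\[
(\bar A,\bar Q)\triangleq
\begin{cases}
(A_L,\ |Q|)&\text{in (i)},\\
(|A|+LC_2,\ |Q_a|+LQ_b)&\text{in (ii)},\\
(A_L,\ A_L|R|+|Y|+L|Z|)&\text{in (iii)}.
\end{cases}
\]
Admissibility and the triangle inequality give $\bar A\ge|A_L|$ and
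$\bar Q\ge|Q|$. In each case the data read $\cA_L=\bar A+F$ and
$\cB_L=\bar Q+(I-\bar A)|R|$. Hence $\cA_L\ge0$ and $K_L=\bar Q+F|R|\ge0$.
Taking widths in \eqref{eq:fx} gives the equality in \eqref{eq:width}. Taking
widths in \eqref{eq:fg} gives
$e^\gamma_{k+1}\le\bar Ae^\gamma_k+Fe^x_k+\bar Q\delta_k$ by Proposition
\ref{prop:jss}, and substituting for $e^x_k$ gives the inequality.
\end{proof}

If $\cA_L$ is also Schur, then \eqref{eq:width} and $\cG_L$ have the same static
gain,
\begin{equation}\label{eq:static}
T_L\triangleq(I-\cA_L)^{-1}\cB_L=|R|+\sum_{j\ge0}\cA_L^jK_L,
\end{equation}
and every term on the right is non-negative.

The next lemma is needed only for optimality.

\begin{lem}\label{lem:diag}
Let $L$ be admissible, let $\cA_L$ be Schur, and put
$\hat T\triangleq(I-\cA_L)^{-1}|\cB_L|$. For every $\eta>\|\hat T\|$ there is a
diagonal $P$ such that $(P,PL,\eta)$ is feasible for \eqref{eq:sdp}.
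\end{lem}
\begin{proof}
Drop the subscript $L$. Since $\hat T\ge T\ge|R|$ and $\Lambda$ is invertible,
$\hat T$ has no zero row. By their Neumann series, the vectors
\[
r\triangleq(\eta^2I-\hat T^\top\hat T)^{-1}\mathbf 1,\quad
\xi\triangleq\hat Tr,\quad
\zeta\triangleq\tfrac1\eta(I-\cA^\top)^{-1}\xi
\]
have positive entries, where $\mathbf 1$ is the vector of ones. They satisfy
\[
\cA\xi+|\cB|r=\xi,\quad\cA^\top\zeta=\zeta-\xi/\eta,\quad
|\cB|^\top\zeta\le\eta r.
\]
The first relation and the Cauchy--Schwarz inequality give
\[
(\cA s+\cB\omega)_i^2\le\xi_i\Big(\sum_j\cA_{ij}\frac{s_j^2}{\xi_j}
+\sum_j|\cB_{ij}|\frac{\omega_j^2}{r_j}\Big).
\]
Multiply by $\zeta_i/\xi_i$ and sum over $i$. The other two relations give
\eqref{eq:diss} with $P=\operatorname{diag}(\zeta_i/\xi_i)$. The sign
constraints hold because $P$ is diagonal and $L$ is admissible.
\end{proof}

\begin{thm}[ISS and $\Hinf$ Synthesis]\label{thm:main}
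Let Assumptions \ref{ass:jac}--\ref{ass:aff} hold, and let $(P,\Gamma,\eta)$ be
feasible for \eqref{eq:sdp} in any of Cases (i)--(iii). Then $L=P^{-1}\Gamma$ is
admissible and has the following properties.
\begin{enumerate}
\item[(a)] $\cA_L$ is Schur. In particular, feasibility requires
$(\tilde A,\tilde C)$ to be detectable.
\item[(b)] System \eqref{eq:framer} is a resilient interval observer. For
$\delta_k\equiv\delta$ and all $k$,
\[
\|e^x_k\|\le\|\cA_L^k\|\,\|e^x_0\|+\eta\|\delta\|.
\]
\item[(c)] $\|\tilde\cG\|_{\Hinf}\le\eta$ and $\|\cG_L\|_{\Hinf}\le\eta$.
\item[(d)] If the triple is a minimizer, so that $\eta$ is the least bound the
program certifies, then
\[
\|\cG_L\|_{\Hinf}\le\eta\le\|\cG_{L'}\|_{\Hinf}
\]
for every admissible $L'$ with $\cA_{L'}$ Schur and $\cB_{L'}\ge0$. In Case
(iii), every admissible $L'$ has $\cB_{L'}\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Admissibility follows from Proposition \ref{prop:inv}, applied to the columns of
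$L$ and $\Sigma_L$.

At $\omega=0$, inequality \eqref{eq:diss} says that $\cA_L$ is a strict
contraction for $\|\cdot\|_P$, which proves (a). At the equilibrium
$s=T_L\omega$ its left side vanishes, so
\[
\|T_L\|\le\eta.
\]
Iterating \eqref{eq:width} gives
\begin{equation}\label{eq:conv}
0\le e^x_k\le\cA_L^ke^\gamma_0+|R|\delta_k
+\sum_{j=0}^{k-1}\cA_L^jK_L\delta_{k-1-j}.
\end{equation}
By \eqref{eq:static}, the kernel acting on $\delta$ is non-negative and sums to
$T_L$. For constant widths, therefore,
$e^x_k\le\cA_L^ke^x_0+T_L\delta$, where we used $e^\gamma_0\le e^x_0$. Since
$\|\cA_L^k\|$ decays geometrically, this and Theorem \ref{thm:framer} prove (b).

For (c), let $e^\gamma_0=0$, and let the vectors $\hat e$ and $\hat\delta$ list
the $\|\cdot\|_{[0,\tau]}$ norms of the components of $e^x$ and $\delta$. The
triangle inequality in \eqref{eq:conv} gives $\hat e\le T_L\hat\delta$, so
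$\|e^x\|_{[0,\tau]}=\|\hat e\|\le\eta\|\hat\delta\|=\eta\|\delta\|_{[0,\tau]}$.
The bound for $\cG_L$ follows by summing \eqref{eq:diss} along a trajectory with
$s_0=0$.

For (d), Lemma \ref{lem:diag} and $\cB_{L'}\ge0$ give $\eta\le\|T_{L'}\|$. A
constant input $\omega$ drives the state of $\cG_{L'}$ to $T_{L'}\omega$, so
$\|T_{L'}\|\le\|\cG_{L'}\|_{\Hinf}$. In Case (iii),
$\cB_{L'}=|Y|+|R|+L'|Z|\ge0$.
\end{proof}

Neither admissibility nor the substitution $\omega=0$ involves $\tilde D$. So if
Case (iii) is solved with the printed $\tilde D=-Z$, then (a) and
\eqref{eq:conv} still hold. The observer is still ISS, with $\eta$ in (b)
replaced by $\|T_L\|$, where $K_L$ and $T_L$ are computed from $-|Z|$.

\section{Illustrative Examples}\label{sec:examples}
These examples explain the qualifications in the introduction and are not used
in the proofs. Linear maps are given their exact Jacobians, and feasibility
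follows from Lemma \ref{lem:diag} unless a triple is exhibited.

\emph{1) The approximation error must count as a disturbance.}
Let $x_{k+1}=d_k$ and $y_k=x_k+x_k^2$ on $\mathcal X=[0,1]$, without noise. Take
$C_2=N=1$, $A_g=2$ and $\epsilon\in[-\frac14,0]$. Then $\Pi=0$, and all three
programs are feasible with $L=0$. Yet
$e^x_k\ge|\Lambda|\delta^\epsilon=\frac18$ for every $k$ and $L$. So ISS with
respect to $(\delta^v,\delta^w)$ alone fails.

\emph{2) Case (iii) needs the absolute value.}
Let
\[
x_{k+1}=x_k+d_k,\quad z_{1,k}=d_k-v_k,\quad z_{2,k}=x_k-v_k.
\]
The printed data give $\cA_L=1-L$ and $\cB_L=[1-L\ \ 0\ \ 1]$, and
$P=\Gamma=\eta=1$ is a minimizer. But $L=1$ gives $e^x_{k+1}=2\delta^v_k$, so
the actual gain is $2>\eta$.

\emph{3) The actual error gain need not be minimized.}
Let $x_{k+1}=\frac12x_k+w_k$ and $y_k=-x_k$, without attack. Then
$e^x_{k+1}=|\frac12+L|e^x_k+\delta^w_k$. All three programs are feasible and
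force $L\ge0$, so their actual gain is at least $2$. The choice $L=-\frac12$ has
gain $1$.

This can also happen among admissible gains. Consider Case (iii) for
\[
x_{k+1}=\tfrac14x_k+d_k,\quad z_{1,k}=d_k-v_k,\quad z_{2,k}=\tfrac14x_k+v_k.
\]
The admissible set is $[0,1]$, on which
$\|\cG_L\|_{\Hinf}=4\sqrt{1+(1+L)^2}/(3+L)$ is strictly increasing. The program
therefore selects $L=0$. Since $e^x_{k+1}=(1-L)(\frac14e^x_k+\delta^v_k)$, the
actual gain is $\frac43$ at $L=0$ and $0$ at $L=1$.

\emph{4) Part (d) needs $\cB_{L'}\ge0$ in Case (i).}
Omitting time indices, let
\begin{gather*}
x^+=(\tfrac12x_1+x_2+d_1,\ d_2,\ 0),\\
z_1=d_1-100v,\qquad z_2=(x_1,\ x_2+x_3+100v).
\end{gather*}
Admissibility forces all entries of $L$ to vanish except $L_{11}=\frac12-a$,
with $a\in[0,\frac12]$. The only non-zero row of $\cA_L$ is the first,
$(a,1,0)$, and $\cB_L=[100(-1,1,0)^\top\ \ 0\ \ I]$. The frequency response of
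the $v$-channel peaks at $z=-1$, where its norm is
$g(a)\triangleq100\sqrt{1+4/(1+a)^2}$. Since $\|(I-\cA_L)^{-1}\|\le3$,
\[
g(a)\le\|\cG_L\|_{\Hinf}\le g(a)+3.
\]
In \eqref{eq:diss}, take $s=100(2/(1-a),1,0)$ and $\omega=(-1,0,\dots,0)$. Then
$\cA_Ls+\cB_L\omega=(s_1,-s_2,0)$, so the left side is $-4P_{12}s_1s_2\ge0$.
Hence $\eta\ge\|s\|=g(-a)$. Lemma \ref{lem:diag} at $a=0$ bounds the optimal
value by $g(0)+3<227<g(-0.1)$. So every feasible triple with $\eta\le227$ has
$a<0.1$, and its comparison gain exceeds $g(0.1)>200$. The admissible choice
$a=\frac12$ has comparison gain below $170$.

\section{Conclusion}
Under the assumptions of \cite{KJDY}, the widths of its observer are dominated
by a positive system with the same static gain as the comparison system in its
programs. The LMI at zero input gives stability, and the LMI at an equilibrium
bounds that static gain. This proves ISS with respect to noise and approximation
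error and, with $|V_2|$ in the third program, the $\Hinf$ bound. A diagonal
scaling gives optimality in the sense of Theorem \ref{thm:main}(d), while
optimality of the actual error gain is false in general.

\end{document}
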